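# The Exact Threshold for the Informativeness of Two-Means in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the $k$-means objective helps to learn a mixture only if the minimizers carry information about its components. We determine exactly when this is so for two clusters, with dimension $F$ proportional to the sample size $N$. The data come from any finite mixture of spherical Gaussians with common variance $\sigma^2$. We prove that optimal two-clusterings are correlated with the component labels if and only if the top eigenvalue of the between-component covariance exceeds $\sigma^2\lim\sqrt{F/N}$. This is the threshold of principal component analysis (PCA). For two equally weighted components it is also the information-theoretic threshold. At and below it, every approximately-optimal clustering asymptotically cuts every component in half, and we identify the limiting optimal distortion.

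## I. Introduction

Let the columns of $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]\in\mathbb R^{F\times N}$ be independent samples from the Gaussian mixture model (GMM) $\sum_{k=1}^K w_k\mathcal N(\mathbf u_k,\sigma^2\mathbf I)$. The *correct target clustering* $\mathscr C=\{\mathscr C_1,\dots,\mathscr C_K\}$ groups the samples by the component that produced them. The $k$-means method ignores the model. Among partitions $\mathscr C'$ with a given number of parts, it seeks an *optimal clustering*, one that minimizes
$$\mathcal D(\mathbf V,\mathscr C')=\sum_j\sum_{n\in\mathscr C'_j}\|\mathbf v_n-\mathbf c_j\|^2,$$
where $\mathbf c_j$ is the centroid of the $j$-th part.

Liu and Tan [1] asked when optimal clusterings resemble $\mathscr C$. They gave sufficient separability conditions for $N\gtrsim F^5$, obtained weaker ones after PCA, and left necessary conditions open. We give a necessary and sufficient condition for optimal two-clusterings to be informative when $F$ and $N$ are comparable.

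In this regime, noise alone produces partitions of low distortion. Near the threshold these beat the correct target clustering, so comparing an optimal clustering with $\mathscr C$ gives nothing. We must find the best distortion that noise can offer, and then decide whether a weak signal improves on it.

### A. Main Contributions

1. Above the PCA threshold, we prove that every optimal two-clustering is correlated with the labels. For two equally weighted components, the two-means objective therefore attains the information-theoretic threshold.
2. At and below that threshold, we prove that optimal two-clusterings are uninformative, for any number of components and any weights.
3. We extend both statements to approximately-optimal clusterings, and show that the optimal distortion has a transition at the same point.

### B. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or sequence and for the $L^2$ norm of a random variable. Let $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^T/N$, $\mathbf S=\boldsymbol\Pi\mathbf V^T\mathbf V\boldsymbol\Pi$ and $\hat w_k=|\mathscr C_k|/N$. Put $\bar{\mathbf u}=\sum_kw_k\mathbf u_k$ and
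$$\bar{\boldsymbol\Sigma}_0=\sum_kw_k(\mathbf u_k-\bar{\mathbf u})(\mathbf u_k-\bar{\mathbf u})^T,\qquad \rho=\lambda_1(\bar{\boldsymbol\Sigma}_0)/\sigma^2,$$
where $\lambda_1$ is the largest eigenvalue. For $K=2$, $\rho=w_1w_2\|\mathbf u_1-\mathbf u_2\|^2/\sigma^2$. The misclassification error $\mathrm d_{\rm ME}$ is the fraction of samples on which two clusterings disagree, minimized over relabelings. The letter $W$ denotes a standard Brownian motion, and "w.h.p." means with probability tending to one.

### C. Paper Outline

Section II reviews earlier work. Section III states and proves the theorems, and Section IV lists open questions. Three lemmas are proved in the appendices.

## II. Related Work

### A. Optimal Clusterings of Gaussian Mixtures

Liu and Tan combine the spectral lower bound of Ding and He [2] with a stability theorem of Meilă [3]. Even, Giraud and Verzelen [4] show that exact $k$-means achieves partial recovery at the optimal separation up to unspecified constants. Theirs is the closest earlier guarantee for the estimator studied here. Sharp results on exact recovery and misclassification rates appear in [5]–[7]. To our knowledge, none of these works locates the point at which the optimum first beats chance.

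### B. Thresholds for PCA and for Arbitrary Procedures

When $F/N\to\alpha$, PCA undergoes the Baik–Ben Arous–Péché transition at $\rho=\sqrt\alpha$ [8], [9]. For two equally weighted components with isotropic random means, no procedure beats chance when $\rho<\sqrt\alpha$. For many components, some procedures do [10], [11].

In the related problem of $\mathbb Z_2$ synchronization, Javanmard, Montanari and Ricci-Tersenghi [12, §7.4] argued heuristically that maximum likelihood attains the spectral threshold, using the predicted susceptibility of a spin glass. That argument motivates ours.

### C. Spin Glass Methods

On pure noise, balanced two-means is a Hopfield model with Gaussian patterns. Its free energy was recently determined [13], [14]; see also [15]. The functional (5) and a control problem like (2) appear in Montanari and Zhou [16]. We do not claim this functional as new.

Our three auxiliary lemmas adapt known methods:

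- Lemma 1 uses Mourrat's contact-point interpolation [17] and Panchenko's synchronization theorem [18].
- Lemma 2 adapts Lopatto's proof of full replica symmetry breaking in the Sherrington–Kirkpatrick model [19].
- Lemma 3 is a form of incremental message passing [16], [20], analyzed by Bolthausen's conditioning [21].

The steps specific to clustering are the control of unbalanced partitions in the presence of a signal (Lemmas 5 and 6), and the conversion of a PCA outlier into a strictly better partition (Section III-D).

## III. Results for Spherical GMMs

### A. Description of the Theorems

We fix $K\ge1$, the weights $w_k>0$, the variance $\sigma^2$ and the distances $\|\mathbf u_k-\mathbf u_l\|$. We let $N\to\infty$ with $F/N\to\alpha\in(0,\infty)$.

A two-clustering is encoded by a nonconstant $\mathbf s\in\{\pm1\}^N$. Its *profile* $\mathbf y\in[-1,1]^K$ has entries $y_k=|\mathscr C_k|^{-1}\sum_{n\in\mathscr C_k}s_n$. Set
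$$\bar y=\sum_k\hat w_ky_k,\qquad v=\sum_k\hat w_k(y_k-\bar y)^2,\qquad r=1-\sum_k\hat w_ky_k^2,\qquad \tau^2=1-\bar y^2=r+v.\tag{1}$$
The number $v$ measures informativeness: it vanishes exactly when all components are split in the same proportion. Call $\mathbf s$ *$c$-optimal* if its distortion exceeds the minimum over two-clusterings by at most $c\sigma^2N$.

**Theorem 1.**

*(a) If $\rho>\sqrt\alpha$, there is $c>0$ such that w.h.p. every $c$-optimal two-clustering has $v\ge c$.*

*(b) If $\rho\le\sqrt\alpha$, then for every $\epsilon>0$ there is $c>0$ such that w.h.p. every $c$-optimal two-clustering has $\max_k|y_k|\le\epsilon$.*

For two equally weighted components, $1-2\mathrm d_{\rm ME}=|\hat w_1y_1-\hat w_2y_2|=\sqrt v+o(1)$. This gives the following.

**Corollary 1.** *Let $K=2$ and $w_1=w_2$. If $\|\mathbf u_1-\mathbf u_2\|>2\sigma\alpha^{1/4}$, then for some $c>0$, w.h.p. every optimal clustering has $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\frac12-c$. Otherwise $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\to\frac12$ in probability.*

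To describe the optimal distortion, define $\mathcal E>0$ by
$$\mathcal E^2=\sup\Big\{\int_0^1\big(\mathbb EA_t+\sqrt\alpha\,\|A_t\|\big)^2dt\ :\ \Big|\int_0^1A_t\,dW_t\Big|\le1\text{ a.s.}\Big\},\tag{2}$$
where $A$ ranges over square-integrable processes adapted to $W$.

**Theorem 2.** *If $\rho\le\sqrt\alpha$, then $\big(\operatorname{tr}\mathbf S-\min_{\mathbf s}\mathcal D(\mathbf V,\mathbf s)\big)/(\sigma^2N)\to\mathcal E^2$ in probability. If $\rho>\sqrt\alpha$, this ratio is w.h.p. at least $\mathcal E^2+c$ for some $c>0$.*

**Remark 1.** For two equal weights, the separability assumptions of [1] read $\rho>2$ for the original data and $\rho>1$ after PCA. For $K=2$, the leading principal component is correlated with the labels exactly when $\rho>\sqrt\alpha$ [9]. So the optimal clustering of the original data is informative whenever that component is.

**Remark 2.** For $K=2$, the ratio in Theorem 2 evaluated at $\mathscr C$ tends to $\alpha+\rho$. By Lemma 4, this is below $\mathcal E^2$ throughout $\sqrt\alpha<\rho<\frac2\pi+\frac32\sqrt\alpha$. In this range the correct target clustering loses to uninformative clusterings, yet every optimal clustering is informative.

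### B. Useful Definitions and Lemmas

By scaling, translating and rotating, assume that $\sigma=1$, that $\bar{\mathbf u}=0$, and that the means lie in the first $K$ coordinates. Assume also that the first coordinate axis is a top eigenvector of $\bar{\boldsymbol\Sigma}_0$. Write $\mathbf V=\mathbf U+\mathbf G$, where $\mathbf U$ holds the means and $\mathbf G$ is standard Gaussian. Then
$$\mathcal D(\mathbf V,\mathbf s)=\operatorname{tr}\mathbf S-N\,\mathcal H_{\mathbf V}(\mathbf s)^2,\qquad \mathcal H_{\mathbf V}(\mathbf s):=\frac{\|\mathbf V\boldsymbol\Pi\mathbf s\|}{N\tau}.$$
Uniformly in $\mathbf s$, we have
$$\|\mathbf U\boldsymbol\Pi\mathbf s\|^2\le(\rho+o(1))\,vN^2,\qquad v\le\tau^4/\min_k\hat w_k.\tag{3}$$
The first bound is Cauchy–Schwarz. For the second, take $\bar y\ge0$ and use $v\le\sum_k\hat w_k(1-y_k)^2$ and $\sum_k\hat w_k(1-y_k)\le\tau^2$.

Fix $\beta\ge1$. For a probability measure $\mu$ on $[0,1]$ and $\ell>0$, put $\gamma(t)=\beta\mu([0,t])$ and $L(t)=\ell+\int_t^1\gamma$. Let $\Phi$ solve the Parisi equation
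$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma\Phi_x^2\big)=0,\qquad \Phi(1,x)=\beta^{-1}\log(2\cosh\beta x)\ge|x|.\tag{4}$$
Write $B=\Phi_x$, $C=\Phi_{xx}$ and $\Phi^*(y)=\inf_x[\Phi(0,x)-xy]$. Define
$$dX_t=\gamma(t)B(t,X_t)\,dt+dW_t,\quad X_0=0,\qquad M_t=B(t,X_t),\quad A_t=C(t,X_t),\quad \Gamma(t)=\mathbb EM_t^2.$$

We use the following standard facts [22], [23], [19, §2].

- $\Phi$ is even in $x$, with $|B|<1$ and $C>0$. Its spatial derivatives are bounded and jointly continuous.
- $\Phi$ depends continuously on $\mu$, from the weak topology to the supremum norm.
- $dM_t=A_t\,dW_t$, $\ \Gamma'=\mathbb EA_t^2$, and $\frac d{dt}\mathbb EA_t=-\gamma\,\mathbb EA_t^2$.
- The derivative of $\Phi(0,0)$ in the direction from $\gamma$ to $\tilde\gamma$ is $\frac12\int_0^1(\tilde\gamma-\gamma)\Gamma$.

Finally, set
$$\mathcal P_\beta=\inf_{\mu,\ell}\Big[\Phi(0,0)+\frac\ell2+\frac\alpha2\int_0^1\frac{dt}{L(t)}\Big].\tag{5}$$

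**Lemma 1 (upper bound).** *Fix $\ell>0$ and a positive step function $\gamma$ as above. Let $\mathsf S\psi$ denote the value at $(0,0)$ of the solution of (4) with terminal condition $\psi$. Let $\mathcal X\subset\mathbb R^{N+1}$ consist of at most $2^N$ vectors of common squared norm $N\varrho=O(N)$. Suppose that Lipschitz functions $\psi_n$ satisfy $\max_{\mathbf x\in\mathcal X}\mathbf g^T\mathbf x\le\sum_n\psi_n(g_n)$ for all $\mathbf g$. Then, for a standard Gaussian $F\times(N+1)$ matrix $\mathbf G'$,*
$$\mathbb E\max_{\mathbf x\in\mathcal X}\|\mathbf G'\mathbf x\|\le\sum_n\mathsf S\psi_n+\frac{N\varrho\ell}2+\frac F2\int_0^1\frac{dt}{L}+o(N).$$

**Lemma 2 (the minimizer).** *For large $\beta$, the infimum (5) is attained. At a minimizer, put $\chi=C(0,0)$. There is $q=1-O(1/\beta)$ such that the following hold, with constants depending only on $\alpha$:*

1. *$\chi=\sqrt\alpha/L(0)\le1$, and $\mathbb EA_t+\sqrt\alpha\|A_t\|=(1+\sqrt\alpha)\chi$ for $t\le q$;*
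2. *$\mathcal P_\beta\le(1+\sqrt\alpha)\chi+O(\beta^{-1/2})$;*
3. *$\|M_t-\chi W_t\|=O(t)$ for $t\le\frac12$;*
4. *$\Phi^*(y)\le\Phi(0,0)-y^2/(2\chi)-y^4/156$ for $|y|\le1$.*

An entry in the first row of $\mathbf V$ is distributed as $\xi_0=\vartheta+g$. Here $\vartheta$ is finitely valued with mean $0$ and variance $\rho$, and $g$ is an independent standard Gaussian. Let $\xi_1,\xi_2,\dots$ be further independent standard Gaussians. Put $f_1=\xi_0/\sqrt{1+\rho}$ and $f_k=\xi_{k-1}$ for $k\ge2$, and define $\mathcal T:L^2\to\ell^2$ by
$$(\mathcal T\phi)_0=\mathbb E[\phi\,\xi_0],\qquad(\mathcal T\phi)_k=\mathbb E[\phi\,(\xi_k+\sqrt\alpha f_k)]\quad(k\ge1).\tag{6}$$
By Bessel's inequality, the norm of $\mathcal T$ is at most $\sqrt{1+\rho}+\sqrt\alpha$.

**Lemma 3 (lower bound).** *Let $\phi_0$ be a mean-zero function of finitely many $\xi_k$, and let $W$ be independent of these variables. Let $A$ be any square-integrable process adapted to $(\phi_0,W)$ with $|\phi_0+\int_0^TA\,dW|\le1$. For every $\epsilon>0$, w.h.p. both $\max_{\mathbf s}\mathcal H_{\mathbf V}(\mathbf s)^2$ and $\max_{\mathbf s\in\{\pm1\}^N}\|\mathbf V\mathbf s\|^2/N^2$ are at least*
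$$\|\mathcal T\phi_0\|^2+\int_0^T\big(\mathbb EA_t+\sqrt\alpha\|A_t\|\big)^2dt-\epsilon.$$

**Lemma 4.** *As $\beta\to\infty$, both $\mathcal P_\beta$ and $(1+\sqrt\alpha)\chi$ tend to $\mathcal E$. Moreover, with $p=2/\pi$,*
$$\mathcal E^2\ge p+\tfrac32\sqrt\alpha+\alpha.\tag{7}$$

*Proof.* Apply Lemma 3 to pure noise with $\phi_0=0$, and Lemma 1 to $\{\pm1\}^N\times\{0\}$ with $\psi_n=\Phi(1,\cdot)$ for $n\le N$ and $\psi_{N+1}=0$. Together they give $\mathcal E\le\mathcal P_\beta$. Using the process of Lemma 2 in (2), set to zero after time $q$, gives $\sqrt q(1+\sqrt\alpha)\chi\le\mathcal E$. Lemma 2(2) closes the chain.

For (7), use the martingale $\mathbb E[\operatorname{sign}W_1\mid W_t]$, whose second moment is $p\arcsin t$. Its integrand has mean $\sqrt p$ and second moment $p(1-t^2)^{-1/2}$. Thus $\mathcal E^2\ge p+2pI\sqrt\alpha+\alpha$, where
$$I=\int_0^1(1-t^2)^{-1/4}dt=\tfrac12\mathrm{Beta}(\tfrac12,\tfrac34)=1.198\ldots>3\pi/8.\qquad\blacksquare$$

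### C. Proof of the Theorems When $\rho\le\sqrt\alpha$

In this subsection, the quantities (1) for a limiting profile are computed with the weights $w_k$. Put $D^2=\alpha+\sqrt\alpha$ and $Q(t)=\sqrt{D^2t^2-\sqrt\alpha\,r}$, and define
$$\mathcal U(\mathbf y)=Q(\tau)+\min\Big\{\mathcal E-Q(1)-\frac{(1-r)^2}{156},\ \sqrt p\,r^{3/4}\Big\}.$$

**Lemma 5.** *Let $\rho\le\sqrt\alpha$. Condition on labels with $\hat w_k\to w_k$, and take attainable profiles converging to $\mathbf y$. Then, with the maximum taken over $\mathbf s$ of the given profile,*
$$\limsup_N N^{-1}\,\mathbb E\max_{\mathbf s}\|\mathbf V\boldsymbol\Pi\mathbf s\|\le\mathcal U(\mathbf y).$$

*Proof. Step 1: replacing the signal by one more noise column.* Write $\boldsymbol\Pi\mathbf s=\mathbf x+\bar{\mathbf x}$, where $x_n=s_n-y_k$ and $\bar x_n=y_k-\bar y$ for $n\in\mathscr C_k$. The vector $\bar{\mathbf x}$ is fixed by the profile, and $\mathbf x$ sums to zero on each $\mathscr C_k$. Hence $\mathbf V\boldsymbol\Pi\mathbf s=\mathbf G\mathbf x+\mathbf V\bar{\mathbf x}$, and $\mathbf V\bar{\mathbf x}$ is independent of the family $(\mathbf G\mathbf x)$.

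By (3), $\|\mathbf V\bar{\mathbf x}\|^2/N^2\le(\alpha+\rho)v+o(1)$, which is at most $b+o(1)$ for $b=D^2v$. The function $\mathbf e\mapsto\mathbb E\max_{\mathbf x}\|\mathbf G\mathbf x+\mathbf e\|$ is convex, rotation invariant and 1-Lipschitz. It is therefore nondecreasing in $\|\mathbf e\|$. So, for an upper bound up to $o(N)$, we may replace $\mathbf V\boldsymbol\Pi\mathbf s$ by $\mathbf G'(\mathbf x,\sqrt{Nb/\alpha})$.

*Step 2: a variational bound.* Apply Lemma 1 with $\psi_{N+1}(z)=\sqrt{Nb/\alpha}\,z$ and
$$\psi_n(z)=\Phi(1,z+h_k)-y_k(z+h_k)\qquad(n\in\mathscr C_k).$$
Any shifts $h_k$ are allowed, because $\mathbf x$ sums to zero on $\mathscr C_k$. With $I_t=\int_t^1\gamma$, the solution of (4) with terminal condition $\Phi(1,z)-yz$ is $\Phi(t,z-yI_t)-yz+y^2I_t/2$. Optimizing the shifts and approximating $\gamma$ by step functions bounds the limit superior by
$$\mathcal R(b):=\inf_{\mu,\ell}\Big[\sum_kw_k\Phi^*(y_k)+\frac{L(0)}2\Big(\frac b\alpha-1+r\Big)+\frac\ell2+\frac\alpha2\int_0^1\frac{dt}L\Big].$$

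*Step 3: $\mathcal R(b)-\sqrt{\alpha r+b}$ is nondecreasing in $b\ge0$.* For $b>0$ the infimum is attained, since the bracket diverges as $\ell\to0$ or $\ell\to\infty$, uniformly in $\mu$. Stationarity in $\ell$ gives $\alpha\int L^{-2}=r+b/\alpha$. As $L$ is nonincreasing, $L(0)\ge\alpha/\sqrt{\alpha r+b}$.

The function $\mathcal R$ is concave and nondecreasing, and $L(0)/(2\alpha)$ is a supergradient at $b$. Hence $\mathcal R'(b)\ge1/(2\sqrt{\alpha r+b})$ almost everywhere, which proves the claim.

*Step 4: two choices of $(\mu,\ell)$.* Return to $b=D^2v$, and let $b_1=D^2(1-r)\ge b$. Then $\alpha r+b=Q(\tau)^2$ and $\alpha r+b_1=Q(1)^2$.

Insert the minimizer of Lemma 2 into $\mathcal R(b_1)$. The second term in the bracket becomes $(1-r)/(2\chi)$, so Lemma 2(4) and Jensen's inequality give $\mathcal R(b_1)\le\mathcal P_\beta-(1-r)^2/156$. By Step 3,
$$\mathcal R(b)\le Q(\tau)+\mathcal P_\beta-Q(1)-(1-r)^2/156.$$

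Next take $\gamma=0$. Then $\Phi^*(y)\le\sqrt p\,e^{-z^2/2}+\beta^{-1}\log2$, where $\mathbb P(|g|\le z)=|y|$. A centered square has smaller Gaussian measure than the centered disc of equal area, which gives Pólya's inequality $y^2\le1-e^{-2z^2/\pi}$. Thus $e^{-z^2/2}\le(1-y^2)^{\pi/4}\le(1-y^2)^{3/4}$. Optimizing $\ell$ and applying Jensen's inequality yields
$$\mathcal R(b)\le Q(\tau)+\sqrt p\,r^{3/4}+\beta^{-1}\log2.$$
Let $\beta\to\infty$ in both bounds. ∎

**Lemma 6.** *We have $\mathcal U(\mathbf 0)\le\mathcal E$. If $\mathbf y\ne\mathbf 0$ and $\tau>0$, then $\mathcal U(\mathbf y)<\tau\mathcal E$.*

*Proof.* The first claim is immediate. If $r=0$, then $\mathcal U\le D\tau<\mathcal E\tau$ by (7). So assume $0<r<1$.

Suppose first that $\mathcal EQ(1)\le D^2$. The derivative $Q'(t)=D^2t/Q(t)$ is decreasing, so $Q'\ge\mathcal E$ on $[\tau,1]$. Hence $Q(\tau)+\mathcal E-Q(1)\le\tau\mathcal E$, and the first term of the minimum gives the claim.

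Suppose instead that $\mathcal EQ(1)>D^2$. With $d=(\mathcal E^2-D^2)/(1+\sqrt\alpha)$, this says $r<(1+\sqrt\alpha)^2d/\mathcal E^2$. By (7),
$$(\mathcal E^2-D^2)\mathcal E^2\ge p^2+2p\sqrt\alpha+(p+\tfrac34)\alpha+\tfrac12\alpha^{3/2}\ge p^2(1+\sqrt\alpha)^3.$$
The last inequality holds coefficient by coefficient, because $p\le2/3$. It follows that $p\sqrt r<d$. Cauchy–Schwarz now gives
$$\mathcal U(\mathbf y)<Q(\tau)+\sqrt{rd}\le\sqrt{Q(\tau)^2+\sqrt\alpha\,r}\ \sqrt{1+d/\sqrt\alpha}=D\tau\cdot\frac{\mathcal E}D.\qquad\blacksquare$$

*Proof of Theorem 1(b) and the first part of Theorem 2.* Lemma 3 with $\phi_0=0$ gives $\max\mathcal H_{\mathbf V}\ge\mathcal E-o(1)$.

The number of $\mathbf s$ with $\tau\le\tau_0$ is at most $e^{\eta N}$ for large $N$, where $\eta\to0$ as $\tau_0\to0$. By a Gaussian union bound and (3), w.h.p. they all satisfy $\mathcal H_{\mathbf V}\le\sqrt\alpha+2\sqrt\eta+O(\tau_0)$. Fix $\tau_0$ so that this bound is below $\mathcal E$.

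There are at most $(N+1)^K$ profiles, and each maximum in Lemma 5 is $\sqrt N$-Lipschitz in $\mathbf G$. Gaussian concentration, Lemma 5 and compactness therefore give, w.h.p.,
$$\mathcal H_{\mathbf V}(\mathbf s)\le\mathcal U(\mathbf y)/\tau+o(1)\quad\text{uniformly over }\tau\ge\tau_0.$$
By Lemma 6, the continuous function $\mathcal U/\tau$ is at most $\mathcal E$. It is bounded away from $\mathcal E$ on the compact set $\{\tau\ge\tau_0,\ \max_k|y_k|\ge\epsilon\}$. Both claims follow. ∎

### D. Proof of the Theorems When $\rho>\sqrt\alpha$

We change only the beginning of the martingale of Lemma 2. Its value at a small time is nearly Gaussian, and we replace it by a variable with exactly the same law that exploits the signal. The rest of the martingale is then unaffected. The first calculation below is the bidiagonal description of the PCA outlier; compare [24].

**Lemma 7.** *If $\rho>\sqrt\alpha$, there is a standard Gaussian variable $Z$, a function of finitely many $\xi_k$, with $\|\mathcal TZ\|>1+\sqrt\alpha$.*

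*Proof.* For $\phi=\sum c_kf_k$ we have
$$\|\mathcal T\phi\|^2=(1+\rho)c_1^2+\sum_{k\ge1}(c_{k+1}+\sqrt\alpha\,c_k)^2.$$
The square-summable choice $c_k=(\sqrt\alpha/\rho)^k$ gives $\|\mathcal T\phi\|^2/\|\phi\|^2=1+\alpha+\rho+\alpha/\rho>(1+\sqrt\alpha)^2$. Truncating it yields a unit vector $\zeta\in\operatorname{span}(f_1,\dots,f_n)$ with $\|\mathcal T\zeta\|^2=(1+\sqrt\alpha)^2+\eta$ for some $\eta>0$.

Given $\delta>0$, let $\zeta'$ be the normalized sum of a long block $f_{n+2},f_{n+3},\dots$, chosen so that $\|\mathcal T\zeta'\|^2\ge(1+\sqrt\alpha)^2-\delta^3$. The sequences $\mathcal T\zeta$ and $\mathcal T\zeta'$ have disjoint supports. So $\zeta_\delta=\delta\zeta+\sqrt{1-\delta^2}\,\zeta'$ satisfies
$$\|\mathcal T\zeta_\delta\|^2\ge(1+\sqrt\alpha)^2+\eta\delta^2-\delta^3.$$

The law of $\zeta_\delta$ is that of $\delta'\vartheta/\sqrt\rho+\sqrt{1-\delta'^2}\,g$ for some $|\delta'|\le\delta$. Its density relative to $\mathcal N(0,1)$ is $\sum_k\delta'^k\,\mathbb E[H_k(\vartheta/\sqrt\rho)]H_k$, where the $H_k$ are the orthonormal Hermite polynomials. The terms $k=1,2$ vanish, and the $H_k$ are uniformly bounded on compact sets. The chi-square divergence from $\mathcal N(0,1)$ is thus $O(\delta^6)$.

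By Talagrand's inequality [25], the squared Wasserstein distance to $\mathcal N(0,1)$ is at most twice the relative entropy, hence $O(\delta^6)$. So the monotone transform $Z$ of $\zeta_\delta$ with law $\mathcal N(0,1)$ satisfies $\|Z-\zeta_\delta\|=O(\delta^3)$. Since $\mathcal T$ is bounded, any small $\delta$ works. ∎

*Proof of the second part of Theorem 2.* Take the minimizer of Lemma 2 and a small $t>0$. Let $\phi_0$ be the monotone function of $Z$ with the law of $M_t$. Monotone couplings are optimal, so
$$\|\phi_0-\chi\sqrt t\,Z\|\le\|M_t-\chi W_t\|=O(t).$$
Restart $X$ at time $t$ from $B(t,\cdot)^{-1}(\phi_0)$, with an independent Brownian motion. Its law on $[t,q]$ is unchanged. Lemma 3 and Lemma 2(1) then give the asymptotic lower bound
$$\max\mathcal H_{\mathbf V}^2\ \ge\ \chi^2t\,\|\mathcal TZ\|^2-O(t^{3/2})+(q-t)(1+\sqrt\alpha)^2\chi^2,$$
with a constant independent of $\beta$. By Lemma 4, as $\beta\to\infty$ the right side tends to
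$$\mathcal E^2+t\,\mathcal E^2\Big(\frac{\|\mathcal TZ\|^2}{(1+\sqrt\alpha)^2}-1\Big)-O(t^{3/2}).$$
This exceeds $\mathcal E^2$ when $t$ is small. ∎

*Proof of Theorem 1(a).* For small $c,c'>0$, we have just shown that w.h.p. every $c$-optimal $\mathbf s$ has $\mathcal H_{\mathbf V}(\mathbf s)\ge\mathcal E+2c'$. Section III-C, applied to pure noise, gives $\max\mathcal H_{\mathbf G}\le\mathcal E+c'$ w.h.p. Hence $\mathcal H_{\mathbf U}(\mathbf s)\ge c'$.

The first inequality in (3) now bounds $v/\tau^2$ away from zero. The second then bounds $\tau$ away from zero, and hence also $v$. ∎

## IV. Conclusion and Future Work

For spherical mixtures with a common variance, optimal two-clusterings become informative exactly at the PCA threshold. Several questions remain open.

1. Above the threshold we do not compute the limiting misclassification error.
2. Our results allow any number of components but only two clusters. More clusters lead to vector-valued versions of (4), to which Lemma 2 does not apply.
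3. The unequal variances and log-concave components treated in [1] are not covered.

## Appendix

Symbols introduced in an appendix are local to it.

### A. Proof of Lemma 1

**Setup.** Let $\gamma=\gamma_i$ on $[p_{i-1},p_i)$, where $0=p_0<\dots<p_k=1$ and $0<\gamma_1<\dots<\gamma_k$. Fix $\theta\ge3\beta$, and put $\zeta_0=0$ and $\zeta_i=\gamma_i/\theta$. Let $(\nu_a)_{a\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$. Write $J=a\wedge a'$ for the length of the common prefix of two leaves.

Suppose $Y_a$ is a fixed function of independent variables on the path to $a$, identically distributed within each level. We use three facts [26, Ch. 2].

- $\mathbb E\log\sum\nu_ae^{Y_a}$ is obtained by applying $\zeta_i^{-1}\log\mathbb E_i\,e^{\zeta_i(\cdot)}$ for $i=k,\dots,1$ and then averaging the root.
- Under the averaged Gibbs measure, $\mathbb P(J\ge i)=1-\zeta_i$.
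- Given the root, the variance of $\log\sum\nu_ae^{Y_a}$ is bounded in terms of the $\zeta_i$.

Let $d\mathbf z$ be the uniform probability on the sphere of squared radius $\bar p=1+\ell/\theta$ in $\mathbb R^F$. Put $R_z=\mathbf z^T\mathbf z'$ and $R_x=\mathbf x^T\mathbf x'/N$. Take independent centered Gaussian fields, each realized as a sum along paths:

- $\mathbf g_a\in\mathbb R^{N+1}$, with covariance $p_J\mathbf I$;
- $\mathbf h_a\in\mathbb R^F$, with covariance $(\eta_0+\dots+\eta_J)\mathbf I$;
- $H_n(\mathbf z,\mathbf x,a)$ for $n\ge1$, whose covariances list all monomials in $R_z/\bar p$, $R_x/(1+\varrho)$ and $J/k$.

For $t\in[0,1]$, $\eta\in[0,\infty)^{k+1}$ and $\lambda\in[0,3]^{\mathbb N}$, define
$$\mathcal L=\log\sum_{a,\mathbf x}\nu_a\int\exp\Big(\theta\sqrt t\,\mathbf z^T\mathbf G'\mathbf x+\theta\sqrt{1-t}\,\mathbf g_a^T\mathbf x+\sqrt F\,\mathbf h_a^T\mathbf z+N^{1/3}\sum_n2^{-n}\lambda_nH_n\Big)d\mathbf z,$$
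and write $\langle\cdot\rangle$ for its Gibbs average. The $H_n$ change $\mathbb E\mathcal L$ by $O(N^{2/3})$. The third fact and Gaussian concentration give $\operatorname{Var}\mathcal L=O(N)$ for bounded $\eta$.

Put $d_i=L(p_i)/\theta$ and $c_i=\bar p-\mathbb E\langle p_J1_{J\ge i}\rangle=d_i+\zeta_ip_i$. Let
$$\Psi=\mathbb E\mathcal L-\frac F2\sum_ic_i\eta_i-Nt\Big(\frac{\theta\ell\varrho}2+1\Big)-3N^{2/3}\sum_n2^{-n}(\lambda_n-1)^2.$$
Gaussian integration by parts gives
$$\partial_t\Psi=-\frac{N\theta^2}2\mathbb E\langle(R_z-p_J)R_x\rangle-N,\qquad \partial_{\eta_i}\Psi=-\frac F2\mathbb E\langle(R_z-p_J)1_{J\ge i}\rangle.\tag{8}$$

**The endpoint $t=0$.** Without the $H_n$, the parts involving $\mathbf x$ and $\mathbf z$ add. By the Cole–Hopf formula, the $\mathbf x$ part is at most $\theta\sum_n\mathsf S\psi_n+N\log2$.

For the $\mathbf z$ part, choose $b_0>0$ and put $b_i=b_{i-1}+\zeta_i\eta_i$. Use $\sqrt F\,\mathbf h^T\mathbf z\le\|\mathbf h\|^2/(2b_k)+Fb_k\bar p/2$ and the cascade recursion. This part, minus $\frac F2\sum c_i\eta_i$, is at most $F/2$ times
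$$\eta_0\Big(\frac1{b_0}-d_0\Big)+\sum_{i\ge1}\Big(\frac1{\zeta_i}\log\frac{b_i}{b_{i-1}}-c_i\eta_i\Big)+b_k\bar p.$$
Let $\Lambda_i=b_id_i-1-\log(b_id_i)\ge0$. Since also $c_i=d_{i-1}+\zeta_ip_{i-1}$, the last display equals
$$\eta_0\Big(\frac1{b_0}-d_0\Big)+\theta\int_0^1\frac{dt}L+\sum_{i\ge1}\frac{\Lambda_{i-1}-\Lambda_i}{\zeta_i}+b_kd_k.$$
The $\zeta_i$ increase, $\zeta_k\le1/3$, and $b_kd_k\le2\Lambda_k+2$. So the last two terms total at most $\Lambda_0/\zeta_1+2-\Lambda_k$. Taking $b_0=1/d_0$ gives
$$\Psi|_{t=0}\le\theta\Big(\sum_n\mathsf S\psi_n+\frac F2\int_0^1\frac{dt}L\Big)+F+N\log2+O(N^{2/3}).\tag{9}$$
Taking $b_0=2/d_0$ instead gives a bound that decreases by an arbitrarily large multiple of $N$ as $|\eta|\to\infty$. Since $|\partial_t\Psi|=O(N)$, the function $\Psi$ attains its maximum, with $\eta$ bounded uniformly in $N$.

**The maximum has $t=0$ for large $N$.** We have $0\le\partial_{\lambda_n}\mathbb E\mathcal L\le6N^{2/3}4^{-n}$, so $\lambda_n\in[1,\frac32]$ at a maximum. There, the second difference of $\mathbb E\mathcal L$ in $\lambda_n$ with step $\delta\le1$ is at most $3N^{2/3}\delta^2$. It follows that the mean Gibbs variance of $H_n$ is $O(1)$. Convexity of $\mathcal L$ in $\lambda_n$ also gives
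$$\mathbb E|\partial_{\lambda_n}\mathcal L-\mathbb E\partial_{\lambda_n}\mathcal L|=O(N^{2/3}\delta+N^{1/2}/\delta).$$
With $\delta=N^{-1/12}$, we obtain $\mathbb E\langle|H_n-\mathbb E\langle H_n\rangle|\rangle=O(N^{1/4})=o(N^{1/3})$ for each $n$.

By Gaussian integration by parts, every subsequential limit of the overlap array $\mathbf R=(R_z,R_x,J)$ therefore satisfies the Ghirlanda–Guerra identities
$$n\,\mathbb E[f\,\phi(\mathbf R_{1,n+1})]=\mathbb Ef\ \mathbb E\phi(\mathbf R_{1,2})+\sum_{l=2}^n\mathbb E[f\,\phi(\mathbf R_{1,l})].$$
Here $\phi$ is bounded, and $f$ is a bounded function of the overlaps of $n$ replicas. Under these identities, the three overlaps are nonnegative [26, Thm. 2.16] and are nondecreasing functions of one common random variable [18, Thm. 4].

In the limit, then, $\operatorname{Cov}(R_z,R_x\mid J)\ge0$, and $\mathbb E[R_x\mid J]=\sum_ie_i1_{J\ge i}$ with all $e_i\ge0$. Since $\partial_{\eta_i}\Psi\le0$ at the maximum, (8) gives
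$$\mathbb E[(R_z-p_J)R_x]\ge\sum_ie_i\,\mathbb E[(R_z-p_J)1_{J\ge i}]\ge0.$$
So $\partial_t\Psi<0$ at the maximum for large $N$, which forces $t=0$.

Consequently, the right side of (9) also bounds $\Psi$ at $t=1$, $\eta=0$, $\lambda_n\equiv1$. Restricting $\mathbf z$ to a spherical cap shows that at this point $\mathbb E\mathcal L\ge\theta(1-\epsilon)\mathbb E\max\|\mathbf G'\mathbf x\|-O_\epsilon(N)$, with a constant independent of $\theta$. Divide by $\theta N$, and let $N\to\infty$, $\theta\to\infty$ and $\epsilon\to0$, in that order. ∎

### B. Proof of Lemma 2

**A differential inequality.** On an open interval where $\gamma\equiv m>0$, we claim that
$$\Gamma'\,\Gamma'''>\tfrac32(\Gamma'')^2\quad\text{whenever }\Gamma''\ge0.\tag{10}$$
This can be deduced from Lopatto's identity [19, (1.15)]. We derive it directly from his shape inequalities.

Fix $t$ in the interval, and write the density of $X_t$ as $e^{m\Phi-V}$. Except on $\Gamma$, primes in this step denote $x$-derivatives. Put
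$$a=-C'/C,\qquad c=mC,\qquad j=a'-2c,\qquad d=\tfrac12aj-j'.$$
Propositions 3.1 and 4.1 of [19] state, for every $\mu$, that $a,j,d$ are bounded and that
$$a,\ j,\ d\ge0,\qquad V''\ge1/t,\qquad V'''\le0\qquad\text{on }x\ge0.\tag{11}$$
After rescaling $x$ by $\beta$, the functions $z,Q,H_x$ of that paper are $a/2,\ j/2,\ d$.

Let $\langle\cdot\rangle$ denote the mean under the density $\omega\propto C^2e^{m\Phi-V}$ on $[0,\infty)$. Then $-\omega'/\omega=\frac32a+P$, where $P=V'+a/2-mB$ satisfies $P(0)=0$ and $P'=V''+j/2>0$. With $\varphi=a^2-2c$, Itô's formula gives
$$\lambda:=\Gamma''/\Gamma'=\langle\varphi\rangle,\qquad \Gamma'''/\Gamma'=\langle(j-\varphi)^2-12ca^2+6c^2\rangle.$$

Let $\psi=\frac54j+\frac12(P^2-P')-\frac18a^2-\frac12c$. Apply the identity $\langle h'-(\frac32a+P)h\rangle=0$ to
$$h=\tfrac12\varphi P+aj+\tfrac92ac-\tfrac34a^3\qquad\text{and}\qquad h=\tfrac12P-\tfrac34a.$$
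Using $a'=j+2c$ and $c'=-ac$, we obtain respectively
$$\Gamma'''/\Gamma'=\langle\varphi\psi+ad\rangle,\qquad\langle\psi\rangle=\lambda+\tfrac12\langle j\rangle.$$
By (11), we also have $\psi'=-d+\frac14aj+PP'-\frac12V'''>-d$ for $x>0$.

Since $\varphi$ is strictly increasing, $R(x)=\int_x^\infty(\varphi-\lambda)\omega$ is positive for $x>0$. The function $a\omega-R$ vanishes at $0$ and at $\infty$, and
$$(a\omega-R)'=\omega\,\big(j-\tfrac12a^2-aP-\lambda\big).$$
The bracket is nonincreasing, because $j'\le aa'$ and $aP$ increases. Hence $R\le a\omega$. The bracket has mean zero, so $\langle j\rangle\ge\lambda$. For $\lambda\ge0$, we conclude that
$$\Gamma'''/\Gamma'=\lambda\langle\psi\rangle+\int_0^\infty(R\psi'+ad\,\omega)>\tfrac32\lambda^2+\int_0^\infty(a\omega-R)\,d\ \ge\tfrac32\lambda^2.$$
This proves (10).

**The support is an interval.** A minimizer of (5) exists, because the functional diverges as $\ell\to0$ or $\ell\to\infty$. Stationarity in $\ell$ gives $\alpha\int_0^1L^{-2}=1$, so $L(0)\ge\sqrt\alpha$. Comparison with the terminal condition $x$ gives $\Phi(0,0)\ge\frac12\int\gamma$. Hence $L(0)\le2\mathcal P_\beta$, which is $O(1)$ by taking $\gamma=0$ in (5). With $q=\max\operatorname{supp}\mu$, it follows that $\beta(1-q)=O(1)$.

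Put $\Delta(t)=\Gamma(t)-\alpha\int_0^tL^{-2}$ and $\Omega=L^2\Gamma'$, so that $\Delta'=(\Omega-\alpha)/L^2$. Optimality in $\mu$ says that $\mu$ is supported on minimizers of $t\mapsto\int_t^1\Delta$. We have $\Delta(0)=0$ and $\Delta(1)=\Gamma(1)-1<0$. Therefore $q<1$, and
$$\Delta=0\quad\text{and}\quad\Omega\le\alpha\qquad\text{on }\operatorname{supp}\mu.$$

On a gap between two support points, $\gamma\equiv m>0$. At a critical point of $\Omega$ in the gap we have $\lambda=2m/L$, so (10) gives $(\log\Omega)''=\Gamma'''/\Gamma'-\frac32\lambda^2>0$. Thus $\Omega$ has no interior maximum, and $\Omega<\alpha$ inside the gap.

On an initial gap where $\gamma=0$, we have $\Omega'=L^2\,\mathbb EC_x(t,X_t)^2>0$, so again $\Omega<\alpha$. In either case $\Delta$ strictly decreases between two of its zeros, which is impossible. Hence $\operatorname{supp}\mu=[0,q]$, and $\|A_t\|=\sqrt\alpha/L(t)$ on this interval.

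**Parts 1 and 3.** On $[0,q]$ we have $\frac d{dt}\mathbb EA_t=-\gamma\alpha/L^2=-(\alpha/L)'$, which gives part 1. Concavity gives $L(t)\ge(1-t)L(0)$. So for $t\le\frac12$, both $\mathbb EA_t$ and $\|A_t\|$ equal $\chi+O(t)$. Thus $\mathbb E(A_t-\chi)^2=O(t)$, and the Itô isometry gives part 3.

**Part 2.** Itô's formula gives
$$\Phi(0,0)=\mathbb E\Phi(q,X_q)-\tfrac12\int_0^q\gamma\Gamma,\qquad \mathbb E[X_qM_q]=\int_0^q(\gamma\Gamma+\mathbb EA_t).$$
Since $\gamma=\beta$ on $[q,1]$, we have $\Phi(q,x)=\Phi(1,x)+\beta(1-q)/2$. Also $\Phi(1,x)\le xB(q,x)+\beta^{-1}\log2$. Integrating $\gamma\Gamma=-L'\Gamma$ by parts yields
$$\mathcal P_\beta\le\int_0^q\Big(\mathbb EA_t+\frac\alpha L\Big)dt+\frac{L(q)}2\big(1-\Gamma(q)\big)+\frac{\log2}\beta+\frac\alpha2\int_q^1\frac{dt}L.$$
The first term equals $q(1+\sqrt\alpha)\chi$. For the second, $\beta(1-\Gamma(q))=\mathbb EA_q\le1$. The last is at most $\frac12\sqrt{\alpha(1-q)}$ by Cauchy–Schwarz.

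**Part 4.** By (11), $a'\ge0$ and $a''\le aa'/2$ for $x\ge0$ and $t>0$. By continuity, the same holds at $t=0$. So $h(x)=\log(\chi/C(0,x))$ is convex, and $h''e^{-h/2}$ is nonincreasing on $x\ge0$.

Define $x_1>0$ by $h(x_1)=1$. Since $\int_0^\infty C=1$, we have $x_1\le e/\chi$. On $[0,x_1]$, the function $h''$ lies between a nonincreasing function and $\sqrt e$ times that function. Therefore
$$h(x)\ge e^{-1/2}x^2/x_1^2\ge(\chi x)^2/13\ge B(0,x)^2/13.$$
The bound $h\ge B^2/13$ is trivial beyond $x_1$. Hence $-(\Phi^*)''(y)=1/C\ge(1+y^2/13)/\chi$ at $y=B(0,x)$. Integrate twice and use $\chi\le1$. ∎

### C. Proof of Lemma 3

**Revealing the noise.** In this proof, we allow $(f_k)$ in (6) to be any orthonormal sequence in which $f_k$ is a function of $\xi_0,\dots,\xi_{k-1}$. The bound on the norm of $\mathcal T$ still holds. Let $\mathbf g_0$ be the first row of $\mathbf V$, and let $\mathbf G_0$ consist of its last $F-K$ rows.

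We construct orthonormal vectors $\mathbf e_k\in\mathbb R^{F-K}$ and $\mathbf a_k\in\mathbb R^N$. Let $\mathbf P_k$ and $\mathbf Q_k$ project onto the orthogonal complements of the first $k$ of each. At step $k$, let $\mathbf f_k=f_k(\mathbf g_0,\dots,\mathbf g_{k-1})$, applied entrywise, and set
$$\mathbf a_k\propto\mathbf Q_{k-1}\mathbf f_k,\qquad \mathbf e_k\propto\mathbf P_{k-1}\mathbf G_0\mathbf a_k,\qquad \mathbf g_k=\mathbf Q_k\mathbf G_0^T\mathbf e_k+(\mathbf I-\mathbf Q_k)\tilde{\mathbf g}_k.$$
Here $\tilde{\mathbf g}_k$ is a fresh standard Gaussian vector. If $\mathbf Q_{k-1}\mathbf f_k=0$, choose any admissible $\mathbf a_k$.

Given the products revealed so far, $\mathbf G_0$ is still standard Gaussian between the remaining subspaces. Hence $\mathbf g_k$ is standard Gaussian and independent of $\mathbf g_0,\dots,\mathbf g_{k-1}$. The rows of $[\mathbf g_0,\mathbf g_1,\dots]$ are thus independent copies of $(\xi_0,\xi_1,\dots)$.

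The law of large numbers gives $\|\sqrt N\mathbf a_k-\mathbf f_k\|=o(\sqrt N)$. Also $\mathbf e_k^T\mathbf G_0\mathbf a_i=0$ for $i<k$, while $\mathbf e_k^T\mathbf G_0\mathbf a_k=(1+o(1))\sqrt F$. Therefore, in probability,
$$\|\mathbf G_0^T\mathbf e_k-\mathbf g_k-\sqrt\alpha\,\mathbf f_k\|=o(\sqrt N).$$

Let $\phi$ be a mean-zero function of $\xi_0,\dots,\xi_m$ with $|\phi|\le1$, and put $\mathbf x=\phi(\mathbf g_0,\dots,\mathbf g_m)$. Then $\mathbf 1^T\mathbf x=o(N)$, and Bessel's inequality gives
$$\|\mathbf V\mathbf x\|^2/N^2\ge\sum_{k=0}^m(\mathcal T\phi)_k^2-o(1).\tag{12}$$
The same holds for $\mathbf V\boldsymbol\Pi\mathbf x$, since $\mathbf V$ has operator norm $O(\sqrt N)$ w.h.p. A convex function on $[-1,1]^N$ is maximized at a vertex, and $\tau\le1$. So the right side of (12) bounds both maxima in the lemma from below.

**Choosing $\phi$.** Suppose $\phi_0$ depends on $\xi_0,\dots,\xi_{n-1}$, and keep the original $f_1,\dots,f_{n+1}$. Divide $[0,T]$ into $J$ cells of length $\delta$, and identify the increments of $W$ with $\sqrt\delta\,\xi_{n+i}$ for $1\le i\le J$.

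Along dyadic grids, approximate $A$ in $L^2$ by step processes whose value $\bar A_i$ on cell $i$ depends on $\phi_0$ and the earlier increments. Put $f_{n+i+1}=\bar A_i\xi_{n+i}/\|\bar A_i\|$, or $\xi_{n+i}$ if $\bar A_i=0$. These variables are orthonormal because they are normalized martingale differences.

For $\tilde\phi=\phi_0+\sqrt\delta\sum_i\bar A_i\xi_{n+i}$, the coordinates $0,\dots,n$ of $\mathcal T\tilde\phi$ contribute $\|\mathcal T\phi_0\|^2$, and
$$(\mathcal T\tilde\phi)_{n+i}=\sqrt\delta\,\big(\mathbb E\bar A_i+\sqrt\alpha\,\|\bar A_{i-1}\|\big)\qquad(2\le i\le J).$$
As $\delta\to0$, the sum of the squares of these terms tends to the integral in the lemma.

Finally, $\phi=\mathbb E[\phi_0+\int_0^TA\,dW\mid\xi_0,\dots,\xi_{n+J}]$ has mean zero and satisfies $|\phi|\le1$ and $\|\phi-\tilde\phi\|\to0$. Apply (12) to $\phi$ on a sufficiently fine grid. ∎

## References

1. Z. Liu and V. Y. F. Tan, "The informativeness of $k$-means for learning mixture models," arXiv:1703.10534.
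2. C. Ding and X. He, "$K$-means clustering via principal component analysis," *ICML*, 2004.
3. M. Meilă, "The uniqueness of a good optimum for $k$-means," *ICML*, 2006.
4. B. Even, C. Giraud and N. Verzelen, "Computation-information gap in high-dimensional clustering," *COLT*, 2024.
5. M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.
6. X. Chen and Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," arXiv:2001.01194.
7. "Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components," arXiv:2612.33677.
8. J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.
9. F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, 2012.
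10. J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inf. Theory*, 2018.
11. T. Lesieur et al., "Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering," arXiv:1610.02918.
12. A. Javanmard, A. Montanari and F. Ricci-Tersenghi, "Phase transitions in semidefinite relaxations," arXiv:1511.08769.
13. F. Camilli, P. Contucci and E. Mingione, "The solution of the Hopfield model with Gaussian patterns," arXiv:2610.32618.
14. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, "Free energy of the Hopfield model," arXiv:2611.03306.
15. OpenAI, "The free energy of the spherical random perceptron," preprint, github.com/openai/math, 2026.
16. A. Montanari and K. Zhou, "Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?" arXiv:2406.02970.
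17. J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, 2021.
18. D. Panchenko, "The free energy in a multi-species Sherrington–Kirkpatrick model," *Ann. Probab.*, 2015.
19. P. Lopatto, "Full replica symmetry breaking in the Sherrington–Kirkpatrick model," arXiv:2607.11756, version of October 2026.
20. A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," *FOCS*, 2019.
21. E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.
22. A. Auffinger and W.-K. Chen, "On properties of Parisi measures," *Probab. Theory Related Fields*, 2015.
23. A. Jagannath and I. Tobasco, "Some properties of the phase diagram for mixed $p$-spin glasses," *Probab. Theory Related Fields*, 2017.
24. A. Bloemendal and B. Virág, "Limits of spiked random matrices I," *Probab. Theory Related Fields*, 2013.
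25. M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
26. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.
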